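# Frank-Wolfe Can Converge to Strict Saddles: Robust Traps and Densest k-Subgraph Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods with small steps avoid strict saddles from almost every starting point. We show that Frank-Wolfe does not, even for generic objectives. On the simplex with five vertices, we construct an open set of objectives for which Frank-Wolfe with short steps converges linearly to a nondegenerate interior strict saddle from an open set of starting points. This holds for every valid Lipschitz constant and for the away-step and pairwise variants. It also holds for exact line search on a prism. Every polytope with a proper tetrahedral face has a similar trap on its boundary, and on a large simplex such a trap can capture all but an arbitrarily small fraction of starting points. We then turn to the diagonally loaded relaxation of Densest k-Subgraph. For every fixed positive loading and all large $k$, we give an unweighted graph on which Frank-Wolfe with its default step size converges to a fractional strict saddle from the uniform start and, with probability tending to one, from a random start.

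## Introduction

The Frank-Wolfe algorithm (Frank and Wolfe 1956) replaces projections by linear maximization, which makes it attractive for non-convex relaxations of combinatorial problems. Lu, Sidiropoulos, and Konar (2025) apply it to a diagonally loaded relaxation of the Densest k-Subgraph (DkS) problem. They favor a light loading because it should give first-order methods an easier landscape.

Their follow-up (Lu, Sidiropoulos, and Konar 2026) proves that the relaxation is tight for every loading $\lambda\ge1$, and that its fractional stationary points are strict saddles when $\lambda>1$. It reports that Frank-Wolfe seldom stalls at such points, but its guarantee of reaching a local maximizer requires added escape steps.

This leaves a basic question: does Frank-Wolfe avoid strict saddles on its own? One might expect failure to require a special starting point, a degenerate saddle, or a symmetry that any perturbation would destroy. We show that none of these is needed.

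**Related Work:** Gradient, mirror, and block coordinate methods with small steps avoid strict saddles from almost every start (Lee et al. 2016, 2019). Projected gradient can converge to a strict saddle with positive probability, in an example where strict complementarity fails (Nouiehed, Lee, and Razaviyayn 2018). Proximal methods avoid the saddles that occur in generic semialgebraic problems (Davis and Drusvyatskiy 2022).

For Frank-Wolfe, the standard non-convex guarantee is first-order stationarity (Lacoste-Julien 2016). Second-order guarantees add escape steps (Mokhtari, Ozdaglar, and Jadbabaie 2018). Bolte, Combettes, and Pauwels (2024) show that the iterates need not converge on convex problems, which is a different failure.

The closest ideas come from learning in games. Continuous-time best-response dynamics avoid mixed equilibria from almost every start in generic potential games (Swenson, Murray, and Kar 2018). Discrete-time fictitious play can approach a mixed equilibrium of a symmetric game by alternating between two outcomes (Fudenberg and Kreps 1993). Our graph example adapts this alternation. Our main construction uses a different mechanism that needs no symmetry. We know of no earlier Frank-Wolfe saddle trap that survives all small perturbations of the objective.

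**Contributions:**

- We construct a nondegenerate interior strict saddle that attracts short-step Frank-Wolfe and its away-step and pairwise variants, for an open set of objectives. A modification handles exact line search (Theorem 1).
- We construct robust boundary traps on every polytope with a proper tetrahedral face, including the DkS polytope for $n\ge5$. On a large simplex, the basin can have nearly full volume (Theorem 2).
- We give unweighted graphs whose relaxation at $\lambda=1$ has no spurious local maximizer, yet the default algorithm of Lu, Sidiropoulos, and Konar (2025) returns an independent set (Theorem 3).

**Notation:** $\Delta_n$ is the probability simplex with $n$ vertices, $e_i$ is a standard basis vector, and $1_S$ is the indicator of a set $S$. Iterates are written $x^t$. Unmarked norms are Euclidean or spectral.

## Problem Formulation

We maximize a $C^2$ function $f$ over a polytope $P$. Frank-Wolfe chooses a vertex $s^t$ maximizing $\langle\nabla f(x^t),s\rangle$, and sets

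$$d^t=s^t-x^t,\qquad x^{t+1}=x^t+\gamma^td^t.$$

The two short-step rules are

$$\gamma^t=\min\left\{1,\frac{\langle\nabla f(x^t),d^t\rangle}{\kappa(x^t,s^t)}\right\},\qquad
\kappa(x,s)=\begin{cases}L\|s-x\|^2&\text{(Option I)},\\ LD^2&\text{(Option II)}.\end{cases}\tag{1}$$

Here $D\ge\operatorname{diam}P$, and we take $D^2=2$ on a simplex. We call $L$ *valid* if it bounds the absolute value of the second derivative of $f$ along every unit direction within $P$. With a valid $L$, no step decreases $f$.

Two variants also use the worst vertex $\bar s$ in the support of $x^t$ (Guélat and Marcotte 1986; Lacoste-Julien and Jaggi 2015). The away-step variant uses the direction $x^t-\bar s$ when its slope exceeds that of $s^t-x^t$. The pairwise variant uses $s^t-\bar s$. Both take the corresponding short step, truncated to remain feasible.

**Definition.** A point $x^*$ in the relative interior of a face $F$ is a *nondegenerate strict saddle* if:

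- $\nabla f(x^*)$ is orthogonal to $F$;
- $\langle\nabla f(x^*),v-x^*\rangle<0$ for every vertex $v\notin F$;
- the Hessian along $F$ is nonsingular and has a positive eigenvalue.

The point $x^*$ *attracts* a method if the iterates converge to it from every point of some nonempty relatively open subset of $P$, however ties are broken.

**Theorem 1 (Interior traps).**

*(a) There is a quadratic on $\Delta_5$ such that every $f$ in some $C^2$-neighborhood of it has a nondegenerate strict saddle $x^*$ in the relative interior of $\Delta_5$ with the following property. For every valid $L$ and either option, $x^*$ attracts Frank-Wolfe and its away-step and pairwise variants, with linear convergence.*

*(b) The same holds for Frank-Wolfe with exact line search, for a suitable quadratic on $\Delta_5\times[-1,1]$.*

**Theorem 2 (Boundary traps).**

*(a) Suppose a proper face $F$ of $P$ is a tetrahedron. There is a quadratic such that every $f$ in some $C^2$-neighborhood of it has a nondegenerate strict saddle in the relative interior of $F$ that attracts Frank-Wolfe under each of these rules:*

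- *Option I or II with any valid $L$;*
- *$\gamma^t=\rho_{t+t_0}$, where $\rho_t>0$, $\rho_t\to0$, $\rho_{t+1}/\rho_t\to1$, $\sum_t\rho_t=\infty$, and $t_0$ is sufficiently large.*

*(b) Fix either option and $\delta>0$. There are an integer $n$ and a quadratic $f_0$ on $\Delta_n$ such that the following holds for all $f$ sufficiently $C^2$-close to $f_0$ and all $L$ sufficiently close to $\|\nabla^2f_0\|$. Frank-Wolfe converges to a nondegenerate strict saddle from the barycenter, and from a uniformly random point with probability at least $1-\delta$.*

Part (a) covers the $\ell_1$ ball in dimension at least four. It also covers

$$\mathcal C_k^n=\Big\{x\in[0,1]^n:\sum_ix_i=k\Big\}$$

for $n\ge5$ and $1\le k<n$. To obtain the face, fix all but four coordinates at 0 or 1 so that the remaining four sum to 1 or 3.

The loaded DkS relaxation of a graph with adjacency matrix $A$ is

$$\max_{x\in\mathcal C_k^n}\ \tfrac12x^{\mathsf T}(A+\lambda I)x.\tag{2}$$

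The default method of Lu, Sidiropoulos, and Konar (2025) uses $\lambda=1$ and Option I with $L=\|A+\lambda I\|$. It starts from the uniform point and rounds to the $k$ largest coordinates.

Let $\mathcal G_k$ have three vertex blocks $S,T,W$, each of size $k$. Join $S$ completely to $T$, and join $S$ to $W$ by a perfect matching.

**Theorem 3 (A trap for DkS).** *Fix $\lambda>0$ and let $k$ be sufficiently large. Apply Option I with $L=\|A+\lambda I\|$ to (2) on $\mathcal G_k$.*

*(a) The point $x^*=\frac12(1_S+1_T)$ is a nondegenerate strict saddle. The iterates converge to it from the uniform point. They also converge to it from a uniformly random point of $\mathcal C_k^{3k}$ with probability tending to one as $k\to\infty$.*

*(b) From the uniform point, rounding any iterate with $t\ge1$ gives an independent set, whereas the optimum has $\lfloor k^2/4\rfloor$ edges.*

*(c) If $\lambda=1$, every local maximizer of (2) is a global maximizer.*

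## Proposed Construction

The robust traps use four vertices. Three of them change the gradient slowly and are chosen in long consecutive runs. The fourth is chosen once per cycle and resets the gradient. The lengths of the runs adjust so that deviations from the cycle shrink, although the saddle has two directions of positive curvature.

**A Contracting Cycle:** Let

$$H=\begin{pmatrix}-4&0&-4\\0&1&2\\-4&2&3\end{pmatrix},\qquad 
m=\begin{pmatrix}5\\1\\1\end{pmatrix},\qquad 
z^\circ=\frac17\begin{pmatrix}153\\13\\146\end{pmatrix}.$$

The leading principal minors of $H$ are $-4,-4,-12$, so $H$ has one negative and two positive eigenvalues. Also, $Hm=(-24,3,-15)^{\mathsf T}$ and $m^{\mathsf T}Hm=-132$.

For $\varepsilon>0$, put

$$a_0=-m,\qquad a_i=\varepsilon e_i\quad(i=1,2,3).$$

These vectors satisfy

$$\varepsilon a_0+5a_1+a_2+a_3=0.\tag{3}$$

**Lemma 1.** *There is an absolute constant $\eta>0$ with the following property. Let $B\ge1$, $B\varepsilon\le\eta$, and $\|z^0-z^\circ\|\le\eta$. Suppose each step of a finite sequence $z^0,z^1,\dots$ selects an index $i$ maximizing $a_i^{\mathsf T}z^t$ and has the form*

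$$z^{t+1}=\begin{cases}z^t+\tau(He_i+\xi)&\text{if }i\in\{1,2,3\},\\ z^t-Hm+\xi&\text{if }i=0,\end{cases}$$

*where $0<\tau\le B\varepsilon$ and $\|\xi\|\le\eta$ may vary from step to step. Then every term $z$ satisfies*

$$\|z\|_\infty\le25,\qquad m^{\mathsf T}z\le133,\qquad 0\le\max_ia_i^{\mathsf T}z\le50B\varepsilon.\tag{4}$$

*Proof.* Use the coordinates $u=(z_2-z_1,\ z_3-z_2,\ m^{\mathsf T}z)$. In these coordinates $z^\circ$ is $(-20,19,132)$. The three velocities $He_i$ and the reset $-Hm$ become

$$c_1=(4,-4,-24),\quad c_2=(1,1,3),\quad c_3=(6,1,-15),\quad c_0=(-27,18,132).$$

First consider an ideal path. It follows $c_1$ until $u_1=0$, then $c_2$ until $u_2=0$, and then $c_3$ until $u_3=0$. Its corners are

$$\begin{aligned}
U_0&=(-20+\alpha,\ 19+\beta,\ 132),\\
U_1&=(0,\ -1+\alpha+\beta,\ 12+6\alpha),\\
U_2&=(1-\alpha-\beta,\ 0,\ 15+3\alpha-3\beta),\\
U_3&=(7+\alpha',\ 1+\beta',\ 0),
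\end{aligned}$$

where

$$\alpha'=\frac{\alpha-11\beta}{5},\qquad \beta'=\frac{\alpha-\beta}{5}.$$

The three durations are $5-\alpha/4$, $1-\alpha-\beta$, and $1+(\alpha-\beta)/5$. Adding $c_0$ to $U_3$ gives $U_0$ with $(\alpha,\beta)$ replaced by $(\alpha',\beta')$.

Define the norm $N(\alpha,\beta)=\sqrt{(\alpha-\beta)^2+10\beta^2}$. Since $\alpha'-\beta'=-2\beta$,

$$N(\alpha',\beta')=\sqrt{2/5}\;N(\alpha,\beta).\tag{5}$$

If $N(\alpha,\beta)\le1/10$, the ideal path has three margins:

- $u_3\ge11$ on the first two segments;
- $u_1+u_2\le-4/5$ on the first segment;
- $u_1+u_2\ge4/5$ on the third segment.

Note that $u_1+u_2=z_3-z_1$. Note also that index 0 cannot be selected while $u_3>0$, because then some $z_i$ is positive.

Call a state *fresh* if $u=U_0+(0,0,\zeta)$ with $N(\alpha,\beta)\le1/10$ and $|\zeta|\le r$, where $r$ is a small absolute constant. We follow the actual sequence from a fresh state. In each run below, one coordinate approaches its threshold at a rate bounded away from zero. Each run therefore has bounded total duration and stays within $O(r+\eta)$ of its ideal segment.

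1. Initially only indices 1 and 2 can be selected. Index 1 is selected while $u_1<0$, and it increases $u_1$. When index 2 is first selected, $0\le u_1=O(\eta)$, so the state is $U_1+O(r+\eta)$.
2. Index 2 strictly increases both $u_1$ and $u_2$, so index 1 does not return. When index 3 is first selected, $0\le u_2=O(\eta)$, so the state is $U_2+O(r+\eta)$.
3. Index 3 strictly increases $u_2$ and keeps $u_1+u_2>0$, so neither 1 nor 2 returns. It decreases $u_3$. Index 0 must be selected once $u_3<-25\varepsilon$. At the reset, therefore, $|u_3|=O(\eta)$ and the state is $U_3+O(r+\eta)$.

After the reset, the new parameters are $(\alpha',\beta')+O(r+\eta)$ and $\zeta=O(\eta)$. Choose $r$ small, and then $\eta$ much smaller. By (5), the new state is fresh. The initial state is fresh as well.

All terms thus stay close to an ideal path, which gives the first two bounds in (4). The maximum in (4) is nonnegative by (3). For $i\ge1$, we have $a_i^{\mathsf T}z\le25\varepsilon$. At a fresh state, $a_0^{\mathsf T}z$ is negative. Before a step with $i\ge1$ it is at most $25\varepsilon$, and that step increases it by at most $25B\varepsilon$. This proves the last bound. ∎

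**From the Cycle to Frank-Wolfe:** Let $v_0,\dots,v_3$ be affinely independent, and let $w$ be an affine map with $w(v_i)=a_i$. By (3), $w$ vanishes at

$$\hat x=\frac{\varepsilon v_0+5v_1+v_2+v_3}{7+\varepsilon}.$$

For any objective $f$, define $Y(x)\in\mathbb R^3$ by $Y_i(x)=\varepsilon^{-1}\langle\nabla f(x),v_i-\hat x\rangle$. Then

$$\langle\nabla f(x),v_i-\hat x\rangle=a_i^{\mathsf T}Y(x),\qquad i=0,1,2,3.\tag{6}$$

Each of our quadratics $f_0$ is $\frac12w^{\mathsf T}Hw$ plus a term that is constant along directions parallel to the tetrahedron. For $f_0$, we therefore have $Y=Hw$.

In each proof, $B$ is fixed first and $\varepsilon$ second. The remaining parameters are chosen in the order stated there. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or on later choices. We write $o(1)$ for a quantity that the later choices make arbitrarily small, uniformly in the iteration. In particular, $Y-Hw=o(1)$ in $C^1$ for $f$ near $f_0$.

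**Lemma 2.** *Let $x^{t+1}=x^t+\gamma^td^t$ with bounded directions. Let $h_t>0$, put $z^t=Y(x^t)/h_t$, and assume $z^0=z^\circ+o(1)$. Suppose that whenever (4) holds up to time $t$, there is an index $i$ maximizing $a_i^{\mathsf T}z^t$ such that:*

1. *$w(x^t+d^t)-w(x^t)=a_i+o(1)$;*
2. *$h_{t+1}/h_t=1+o(1)$;*
3. *$1/B\le\gamma^t/h_t\le B$, and $\gamma^t/h_t=1+O(\varepsilon)+o(1)$ if $i=0$.*

*Then (4) holds for all $t$, provided $\varepsilon$ and the $o(1)$ terms are small enough.*

*Proof.* Condition 1 gives $Y(x^{t+1})=Y(x^t)+\gamma^t(Ha_i+o(1))$. By conditions 2 and 3,

$$z^{t+1}=z^t+(\gamma^t/h_t)Ha_i+o(1).$$

For $i\ge1$, set $\tau=\varepsilon\gamma^t/h_t\in[\varepsilon/B,B\varepsilon]$. Since $\varepsilon$ is already fixed, the error is $\tau\cdot o(1)$. For $i=0$, the step is $-Hm+O(\varepsilon)+o(1)$. Lemma 1 now gives (4) at time $t+1$. ∎

If $h_t=o(1)$, then (4) implies $w(x^t)=o(1)$. In that case, condition 1 holds for every Frank-Wolfe step toward one of the $v_i$.

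## Convergence Analysis

**Proof of Theorem 1(a):** Index the coordinates by $0,\dots,4$. Take $v_i=e_i$ and $B=5$, and define

$$w(x)=\sum_{i=0}^3x_ia_i,\qquad f_0(x)=\tfrac12w(x)^{\mathsf T}Hw(x)-\tfrac\mu2\left(x_4-\tfrac34\right)^2.$$

Put $\phi(x)=\langle\nabla f(x),\hat x-e_4\rangle$. After $\varepsilon$, we choose a small $\mu>0$, then a small neighborhood of $f_0$, and finally a small upper bound on $\phi(x^0)$.

For $f_0$, the pair $(Y,\phi)$ equals $(Hw,\mu(x_4-3/4))$. This is an affine coordinate system on the simplex, with origin at $\bar x=\frac14\hat x+\frac34e_4$. For nearby $f$, the map $(Y,\phi)$ is bi-Lipschitz and its image contains a neighborhood of zero. Its zero $x^*$ is an interior critical point close to $\bar x$. The Hessian there has two positive and two negative eigenvalues.

By (6), every $x'\in\Delta_5$ satisfies

$$\langle\nabla f(x),x'-\hat x\rangle=w(x')^{\mathsf T}Y(x)-\phi(x)x'_4.\tag{7}$$

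Choose the scale

$$h=\frac{3\phi}{4\kappa(\bar x,e_0)}\quad\text{for the plain and away-step methods},\qquad h=\frac{\phi}{2L}\quad\text{for the pairwise method}.$$

Along $e_0-\frac14(e_1+\dots+e_4)$, the Rayleigh quotient of the Hessian is $-105.6+O(\varepsilon)+o(1)$. Hence every valid $L$ is at least 100. Since $\|e_0-\bar x\|^2\ge3/2$, we have $h\le\phi/200$ in all cases.

Start where $\phi$ is positive and small and $Y/h$ is close to $z^\circ$. These conditions define a nonempty open set.

Assume inductively that (4) holds and $0<\phi(x^t)\le\phi(x^0)$. Then $x^t=\bar x+o(1)$. In (7), vertex $e_4$ has score $-\phi$. Each other vertex has score at least $-133h>-\phi$. Thus $e_4$ is the worst vertex, and the best vertex is $e_i$ for an index maximizing $a_i^{\mathsf T}z^t$.

By (4) and (7), the three relevant slopes are

$$\begin{aligned}
\langle\nabla f,e_i-x^t\rangle&=\phi\left(\tfrac34+O(\varepsilon)+o(1)\right),\\
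\langle\nabla f,x^t-e_4\rangle&=\phi\left(\tfrac14+o(1)\right),\\
\langle\nabla f,e_i-e_4\rangle&=\phi\,(1+O(\varepsilon)).
\end{aligned}\tag{8}$$

The away-step method therefore takes a plain step. All steps are $o(1)$, so none is truncated.

For plain steps under Option I,

$$\frac{\gamma^t}{h_t}=\frac{\|e_0-\bar x\|^2}{\|e_i-\bar x\|^2}\,(1+O(\varepsilon)+o(1)),$$

and the fraction on the right lies in $[3/4,4]$. In all other cases, $\gamma^t/h_t=1+O(\varepsilon)+o(1)$. This verifies condition 3 of Lemma 2. Condition 1 also holds for pairwise steps, because $w(e_4)=0$.

Finally,

$$\phi(x^{t+1})=\phi(x^t)+\gamma^t\mu\,(d^t_4+o(1)),$$

where $d^t_4$ is $-1$ or $-3/4+o(1)$. There are thus absolute constants $c,C>0$ with

$$1-\frac{C\mu}{L}\le\frac{\phi(x^{t+1})}{\phi(x^t)}\le1-\frac{c\mu}{L}.\tag{9}$$

This verifies condition 2 and closes the induction. By (9), $\phi$ decays geometrically, and $Y=O(\phi)$ by (4). Hence $x^t\to x^*$ linearly. ∎

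**Proof of Theorem 1(b):** Add a coordinate $y\in[-1,1]$ and use the objective $f_0(x)-\Lambda y^2/2$. Choose $\Lambda$ large after $\mu$ and before the neighborhood of objectives. Put $\psi=-\partial f/\partial y$. As before, $(Y,\phi,\psi)$ is a bi-Lipschitz coordinate system that vanishes at a nondegenerate interior strict saddle.

Take $h=3\phi/(2\Lambda)$. Start as in part (a), with $\psi/\phi$ also close to $3/4$, and add the induction hypothesis

$$|\psi|=\phi\left(\tfrac34+O(\varepsilon)+o(1)\right).\tag{10}$$

The linear oracle acts separately on the two factors. It selects $e_i$ as before, and the $y$-component of the direction is $-\operatorname{sign}\psi+o(1)$. By (8) and (10), the initial slope is $\phi(3/2+O(\varepsilon)+o(1))$. The second derivative along the whole segment is $-\Lambda(1+o(1))$. Exact line search therefore gives

$$\gamma^t/h_t=1+O(\varepsilon)+o(1).$$

At the new point, the slope along the same direction is zero. Its $x$-part has changed by only $O(\gamma^t)=o(1)\phi$, so it is still given by the first line of (8). The $y$-part must cancel it. Moreover, (9) holds with $\Lambda$ in place of $L$. Together these facts restore (10), with an $O(\varepsilon)$ constant that comes from (8) alone. Lemma 2 and (9) give linear convergence. ∎

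**Proof of Theorem 2:** Let $v_0,\dots,v_3$ be the vertices of $F$. Let $\sigma$ be an affine function that is nonnegative on $P$ and vanishes on $P$ exactly at $F$. For $K>0$, define

$$f_0=\tfrac12w^{\mathsf T}Hw-K\sigma.$$

For $f$ near $f_0$ and all $x,x'\in P$,

$$\langle\nabla f(x),x'-\hat x\rangle=w(x')^{\mathsf T}Y(x)-K\sigma(x')(1+o(1)).\tag{11}$$

To see this, note that the identity is exact for $f_0$. For nearby $f$, its error is affine in $x'$, vanishes on $F$ by (6), and is uniformly small at the other vertices.

On $F$, the map $Y$ is $C^1$-close to an invertible affine map. It has a unique zero $x^*$, which is close to $\hat x$. By (11) and the signature of $H$, this point is a nondegenerate strict saddle.

For the short-step rules, use the scale

$$h(x)=\frac{K\sigma(x)}{\kappa(x,v_0)}.$$

We will arrange that, whenever (4) holds:

- (A) $h=o(1)$, and $h\|w(v)\|=o(1)\,K\sigma(v)$ for every vertex $v\notin F$;
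- (B) $L$ and the four distances $\|v_i-x^t\|$ have positive lower bounds that do not depend on $\varepsilon$.

By (A), (4), and (11), every vertex outside $F$ has negative score. The oracle therefore returns some $v_i$. By (B), $h=O(K\sigma)$, so (11) gives

$$\langle\nabla f(x^t),v_i-x^t\rangle=K\sigma(x^t)(1+O(\varepsilon)+o(1)).$$

Consequently,

$$\frac{\gamma^t}{h_t}=\frac{\kappa(x^t,v_0)}{\kappa(x^t,v_i)}(1+O(\varepsilon)+o(1)).$$

This is condition 3 of Lemma 2, with $B$ determined by the distance bounds in (B) and the diameter of $P$. Condition 2 follows from $\gamma^t=o(1)$ and

$$\sigma(x^{t+1})=(1-\gamma^t)\sigma(x^t).$$

Thus (4) holds forever. Since $\gamma^t$ is at least a fixed positive multiple of $\sigma(x^t)$, we get $\sigma(x^t)\to0$, and then $Y(x^t)\to0$. Hence $x^t\to x^*$. It remains to arrange (A), (B), and the initial condition.

*Part (a).* Take $K=1$ and any affine extension $w$. After $\varepsilon$, choose the neighborhood of $f_0$ and then a small upper bound on $\sigma(x^0)$.

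The second derivative along $v_0-v_1$ is $-132+O(\varepsilon)+o(1)$, so every valid $L$ is at least $100/\|v_0-v_1\|^2$. The only point of $P$ with $\sigma=0$ and $w=0$ is $\hat x$. Hence, by induction and compactness, $x^t=\hat x+o(1)$. As $\varepsilon\to0$, the point $\hat x$ tends to $(5v_1+v_2+v_3)/7$, which is not a vertex. This gives (B), and the smallness of $\sigma$ gives (A).

Fix $q$ in the relative interior of $P$. For small $\ell>0$, the implicit function theorem gives $p\in F$ near $x^*$ such that

$$Y((1-\ell)p+\ell q)=\frac{\ell\,\sigma(q)}{\kappa(x^*,v_0)}\,z^\circ.$$

At this point, $Y/h\to z^\circ$ as $\ell\to0$. By continuity, there is an open set of suitable starts.

For prescribed steps, take $h_t=\gamma^t$ instead. When $t_0$ is large, (A) and the conditions of Lemma 2 hold directly. Start near the point of $F$ where $Y=\gamma^0z^\circ$. Then $\sigma(x^t)\to0$ because $\sum_t\gamma^t=\infty$, and $Y(x^t)=O(\gamma^t)\to0$.

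*Part (b).* Take $v_i=e_i$, and define

$$\sigma(x)=1-\sum_{i=0}^3x_i,\qquad w(x)=b+\sum_{i=0}^3x_i(a_i-b).$$

The function $f_0$ depends on four coordinates only. Let $L_*\ge132$ be the norm of its Hessian when $b=0$. Set

$$b=\frac{K}{\kappa_*}H^{-1}z^\circ,$$

where $\kappa_*=L_*$ for Option I and $\kappa_*=2L_*$ for Option II. After $\varepsilon$, choose $K$ small, then $n$ large, and then the neighborhoods of $f_0$ and $\|\nabla^2f_0\|$. This ensures $L=L_*(1+o(1))$.

When $w(x^t)=o(1)$, the first four coordinates of $x^t$ agree with those of $(1-\sigma)\hat x$ up to $o(1)$. Each is therefore at most $5/7+o(1)$, so $\|e_i-x^t\|\ge1/4$. This gives (B) inductively. We also have $h=O(K)$, and $w(v)=b=O(K)$ at every other vertex. This gives (A).

A uniformly random point of $\Delta_n$ satisfies $\mathbb E x_i=1/n$ and $\mathbb E\|x\|^2=2/(n+1)$. For large $n$, Markov's inequality shows that, with probability at least $1-\delta$, its first four coordinates are $o(1)K$ and its norm is $o(1)$. The barycenter has the same properties. At such a point,

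$$h=\frac{K}{\kappa_*}(1+o(1)),\qquad Y=Hb+o(1)K.$$

Hence $z^0=z^\circ+o(1)$, as required. ∎

## Densest k-Subgraph Instances

We now prove Theorem 3. Constants in this section may depend on $\lambda$. Write $g=(A+\lambda I)x$, and note that $L=\lambda+\sqrt{k^2+1}$.

**The Saddle:** At $x^*$, the gradient is $(k+\lambda)/2$ on $S\cup T$ and $1/2$ on $W$. Along the face $x_W=0$, the Hessian has the eigenvalue $\lambda$ with multiplicity $2k-2$ and the simple eigenvalue $\lambda-k$. Thus $x^*$ is a nondegenerate strict saddle.

**Alternation:** Call a start *good* if its three block averages are within $0.01$ of $1/3$, and the first oracle output is $1_S$ or $1_T$, corresponding to a block whose average is no larger than that of the other.

Suppose that, from a good start, the oracle has returned only $1_S$ or $1_T$ up to and including time $t$. Let $a$ be the average of $x^t$ on the block now selected, $b$ its average on the other of $S$ and $T$, and $c$ its average on $W$. Then $a+b+c=1$.

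Each step multiplies $c$, and every deviation from a block average, by $1-\gamma$. The sum of the squared deviations is therefore $k\nu c^2$ for a constant $\nu$. Initially $\nu c^2\le3/4$, so $\nu=O(1)$. Define

$$\Gamma=\frac{b-a}{c},\qquad \theta=\frac{b}{b+(2+\nu)c^2}.$$

We prove by induction that

$$\theta\ge\tfrac15,\qquad 0\le\Gamma\le\theta+O(1/k).\tag{12}$$

At a good start, $\theta>1/5$ and $0\le\Gamma<1/10$. Under (12), we always have $b\ge(1-c)/2\ge0.32$.

Direct expansion gives

$$g^{\mathsf T}d=k^2b(1-2a)+\lambda k(a-a^2-b^2)+O(kc).$$

Here $1-2a=c(1+\Gamma)$ and $a-a^2-b^2=ac-b(b-a)=O(c)$. Hence

$$g^{\mathsf T}d=k^2bc(1+\Gamma)+O(kc).$$

Also $\|d\|^2=kR$, where

$$R=(b+c)^2+b^2+(1+\nu)c^2=bc(1+\Gamma)+b+(2+\nu)c^2.$$

It follows that $\gamma=(1+O(1/k))\,bc(1+\Gamma)/R$. This is bounded away from 1, and

$$\frac{\gamma}{(1-\gamma)c}=\theta(1+\Gamma)+O(1/k).$$

After the step, the average on $W$ is $c'=(1-\gamma)c$. The average of the selected block exceeds that of the other by $\Gamma'c'$, where

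$$\Gamma'=\theta-(1-\theta)\Gamma+O(1/k).$$

The error constant here uses only $\Gamma\le2$, so errors do not accumulate. For large $k$, (12) gives

$$\tfrac1{30}\le\theta^2-O(1/k)\le\Gamma'\le\theta+O(1/k).$$

Every gradient entry on the lighter block now exceeds every entry on the heavier block by at least $(k-\lambda)\Gamma'c'-O(c')>0$. It also exceeds the entries on $W$, which are at most $1+\lambda$. The oracle therefore returns the whole lighter block.

When the two blocks exchange roles, $b/c$ increases and $c$ decreases, so $\theta$ does not decrease. This proves (12).

Since $\gamma$ is at least a positive constant times $c$, we have $c\to0$. The difference between the two block averages and all deviations are $O(c)$. Hence $x^t\to x^*$ from every good start.

**Starting Points and Rounding:** At the uniform point, the oracle returns $1_S$, so this start is good. All iterates are then constant on blocks. For $t\ge1$, their $k$ largest coordinates form $S$ or $T$, both of which are independent sets.

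A balanced $k$-subset of $S\cup T$ has $\lfloor k^2/4\rfloor$ edges. This is optimal because $\mathcal G_k$ is bipartite, which proves (b).

For a random start, take independent variables on $[0,1]$ with density proportional to $e^{-\vartheta x}$, where $\vartheta$ is chosen to give mean $1/3$. Conditioning $3k$ of them to sum to $k$ gives the uniform distribution on $\mathcal C_k^{3k}$.

The standardized densities of sums of such variables converge uniformly to the Gaussian density (Feller 1971, Section XV.5). It follows that the block sums on $S$ and $T$, centered at $k/3$ and divided by $\sqrt k$, have a nondegenerate joint Gaussian limit. With probability tending to one, all block averages are within $0.01$ of $1/3$, and these two sums differ by more than $1+\lambda$. Such a start is good. This proves (a).

**Absence of Spurious Local Maximizers:** Let $\lambda=1$ and $k\ge12$, and let $x$ be a local maximizer. The objective is strictly convex along $e_i-e_j$ whenever $i$ and $j$ are nonadjacent. The fractional coordinates of $x$ therefore form a clique, so there are zero or two of them.

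Let $\alpha$ and $\beta$ be the total masses on $S$ and $T$. Suppose some vertex of $W$ has positive mass. Its gradient entry is at most 2, and both $S$ and $T$ contain a coordinate below 1. Stationarity then gives $\alpha,\beta\le2$.

At least $k-6$ vertices of $W$ thus have value 1, and at most four vertices of $S$ are positive. We can find distinct $j,j'\in W$ of value 1 whose neighbors have value 0. If $i$ is the neighbor of $j'$, then $g_i\ge1=g_j$. The feasible direction $e_i-e_j$ has nonnegative slope and positive curvature, a contradiction.

Hence $x_W=0$, and stationarity gives $|\alpha-\beta|\le1$. If $x$ is integral, it is a balanced subset of $S\cup T$. Otherwise it has one fractional coordinate in each of $S$ and $T$, and the objective is constant on the segment that exchanges their masses. Equality of the edge counts at its two endpoints forces both to be balanced.

In either case, $x$ attains the integral optimum. For $\lambda\ge1$, this equals the optimum of (2) (Lu, Sidiropoulos, and Konar 2026, Theorem 2.3). This proves (c). ∎

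## Conclusion

Frank-Wolfe has no general counterpart to the saddle-avoidance theorem for gradient methods. The obstruction persists under random initialization, small perturbations of the objective, and shorter steps. A guarantee of convergence to local maximizers must use additional structure or change the algorithm.

Theorems 1 and 2 concern general objectives, while Theorem 3 concerns fixed unweighted graphs. We do not claim that the graph trap survives perturbation of the edge weights. Its objective gap is only $O(k)$, and the loss of all edges comes from rounding the fractional iterates. Whether a tightly loaded, weighted DkS relaxation can have a trap that survives all small changes in the weights remains open.
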